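# Counting the Modes of Constrained Smoothing Splines

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider smoothing splines on $n$ equally spaced points whose $\ell$-th derivative, the control, is penalized with weight $\lambda$ and constrained to be nonnegative. The mode of a control is the set of sampling intervals on which it does not vanish. For fixed $\ell\ge2$, we show that the shooting map of the optimality system has $\exp(\Theta(\kappa+\log n))$ modes for worst-case data, where $\kappa=\min\{n,\lambda^{-1/(2\ell)}\}$. For $\ell=1$ the number is exactly $n$. The exponential growth also occurs in the estimator itself. If $\ell\ge2$ and $\kappa$ is large, there are data for which the optimal control passes through $2^{c\kappa}$ modes when only the last observation, or only the penalty, is varied. Likewise, moving one observation can drive convex least squares regression through $2^{cn}$ knot sets.**

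## I. Introduction

Smoothing splines balance fidelity to data against roughness [1], and they can be read as linear quadratic control problems [2]. A sign constraint on the control turns them into shape restricted estimators. The basic model is

$$\min\ \frac1n\sum_{i=1}^n\big(y_i-f(t_i)\big)^2+\lambda\int_0^1u^2(t)\,dt,\qquad f^{(\ell)}=u\ge0. \tag{1}$$

It gives monotone fits for $\ell=1$ and convex fits for $\ell=2$.

Shen and Wang [3] showed that the optimality conditions of such problems form a complementarity system that can be integrated forward from the initial state. The problem thus reduces to one nonsmooth equation $H(z)=0$ in $\mathbb R^\ell$, whatever the sample size. They solve it by a Newton method, which Shen and Lebair develop further in [4]. The formula for $H(z)$ depends on where the constraint is active. This raises a question that, to our knowledge, has not been considered: how many of the $2^{n-1}$ conceivable activity patterns, or modes, survive the reduction to $\ell$ variables?

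The closest earlier results concern parametric optimization. Exponentially long solution paths are known for linear programs [5], support vector machines [6], and the Lasso [7]. These examples are obtained by designing the matrix of the problem. In (1) with equally spaced points there is no matrix to design, since only $y$ is free. Moreover, one-dimensional structure can force short paths, as it does for the fused lasso [8].

We answer the question for equally spaced points. Let $\kappa=\min\{n,\lambda^{-1/(2\ell)}\}$. For $\lambda\le1$, this is the order of the effective degrees of freedom of the unconstrained spline. For $\ell=1$ the worst-case number of modes is $n$. For each fixed $\ell\ge2$ its logarithm has exact order $\kappa+\log n$, uniformly in $n$ and $\lambda$. Exponentially many modes can already occur along the regularization path, or along the path traced by moving one observation.

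The lower bound uses data that make the optimality system iterate a tent map. Chaotic policies in discounted convex programs go back to work such as [9], and iterated tent maps give lower bounds for neural networks [10]. The difficulty here is to realize such a map within the fixed problem (1). The upper bound uses differences of convex functions [11], which have also served to count the linear regions of neural networks [12].

Section II defines the modes and settles the monotone case. Section III constructs the long paths. Section IV proves the matching upper bound.

## II. Problem Formulation

Let $n>\ell$, $h:=1/(n+1)$, $t_i:=ih$, and $\alpha:=n\lambda>0$. The intervals $[t_i,t_{i+1}]$ are called *cells*. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\ell$.

Put $p_i(t):=(t_i-t)_+^{\ell-1}/(\ell-1)!$ and

$$\mathcal R:=\Big\{r\in\mathbb R^n:\ \sum_ir_it_i^j=0,\ 0\le j<\ell\Big\}.$$

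By [3, Theorems 3.1 and 3.2, Proposition 3.1], problem (1) has a unique solution $(\widehat f,u^*)$. With $r_i:=y_i-\widehat f(t_i)$, it is characterized by

$$r\in\mathcal R,\qquad u^*=\alpha^{-1}\Big(\sum_ir_ip_i\Big)_+. \tag{2}$$

For $z\in\mathbb R^\ell$, let $f(\cdot,z)$ have initial state $(f,\dots,f^{(\ell-1)})(0)=z$ and satisfy

$$f^{(\ell)}=u=\alpha^{-1}v_+,\qquad v(t,z):=\sum_{t_i<t}\big(f(t_i,z)-y_i\big)\frac{(t_i-t)^{\ell-1}}{(\ell-1)!}. \tag{3}$$

The *shooting map* $H$ of [3] has components $\sum_i(f(t_i,z)-y_i)t_i^j/j!$, $0\le j<\ell$. Its unique zero is the optimal initial state.

*Definition 2.1:* The *mode* of a control $u$ is the set of $i\in\{1,\dots,n-1\}$ such that $u$ is not a.e. zero on $[t_i,t_{i+1}]$. We denote by $N_\ell(n,\lambda)$ the maximum over $y\in\mathbb R^n$ of the number of distinct modes of $u(\cdot,z)$, $z\in\mathbb R^\ell$.

*Proposition 2.1:* The following hold:

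(1) $N_\ell(n,\lambda)\ge n$ for every $\ell\ge1$.

(2) If $\ell=1$, the modes of $u(\cdot,z)$ are nested as $z$ varies, and those of $u^*$ are nested as $\alpha$ varies. In particular, $N_1(n,\lambda)=n$.

*Proof:* (1) Take $y=(-1)^{\ell-1}e_1$ and $z=(-1)^{\ell-1}se_1$. If $u=0$ on $[0,t_i]$, then on $(t_1,t_{i+1}]$ the function $v$ has the sign of $s\Gamma(t)-1$, where

$$\Gamma(t):=\sum_{t_j<t}\Big(\frac{t-t_j}{t-t_1}\Big)^{\ell-1}.$$

The function $\Gamma$ is nondecreasing, and $1=\Gamma(t_2)<\dots<\Gamma(t_n)$. For $2\le i<n$, the choice $s=1/\Gamma(t_i)$ therefore gives a mode with least element $i$. The choice $s=2$ gives least element $1$, and $s=0$ gives the empty mode.

(2) Induction in (3) shows that $v$ is nondecreasing in $z$. At the optimum, the values $v_i$ of $v$ on $(t_i,t_{i+1}]$ satisfy

$$2v_i-v_{i-1}-v_{i+1}+h(v_i)_+/\alpha=y_{i+1}-y_i,\qquad v_0=v_n=0.$$

Let $v'$ correspond to $\alpha'>\alpha$. If $v'-v$ had a negative minimum, then at the first index attaining it the left side would be strictly smaller for $(v',\alpha')$ than for $(v,\alpha)$. Hence $v'\ge v$. ■

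## III. Exponentially Long Solution Paths

In this section we show that the nesting in Proposition 2.1 fails badly at every higher order.

*Theorem 3.1:* Let $\ell\ge2$. There are $c,\kappa_0>0$, depending only on $\ell$, with the following property. If $\kappa\ge\kappa_0$ and $\varepsilon>0$, there exist $y\in\mathbb R^n$ and $K\ge c\kappa$ disjoint intervals $I_1,\dots,I_K$, each a union of cells, such that each of the two families of problems

(a) data $y+se_n$ with $s\ge0$, and penalty $\alpha$;

(b) data $y$, and penalty $\alpha'\in[\alpha,\alpha+\varepsilon]$

satisfies the following:

(i) For every $\mathcal K\subseteq\{1,\dots,K\}$, some member has $u^*\not\equiv0$ on $I_k$ exactly for $k\in\mathcal K$.

(ii) The fitted value $\widehat f(t_1)$ crosses a fixed level at least $2^K$ times as the parameter increases.

The dual of (1) resembles an elastic beam with one-sided supports. We first build a short stage whose output is a V-shaped function of its load. We then join $K$ stages by long unsupported gaps, and finally realize this chain by a choice of $y$. The construction involves a large integer $m$, which is fixed in terms of $\ell$ in Section III-C. The constants in Lemmas 3.1–3.4 do not depend on $m$.

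### A. Dual formulation

As observed in [13], problems such as (1) have a finite-dimensional dual. Taylor's formula gives $\sum_ir_i'\widehat f(t_i)=\int_0^1u^*\sum_ir_i'p_i$ for every $r'\in\mathcal R$. By (2), the residual vector is therefore the unique minimizer over $\mathcal R$ of

$$\frac12r^Tr-y^Tr+\frac1{2\alpha}\int_0^1\Big(\sum_ir_ip_i\Big)_+^2dt. \tag{4}$$

Let $q:=m\lceil(n+1)/\kappa\rceil$ and use the time variable $\tau:=(t-t_1)/(qh)$. Cells now have length $1/q$, and the design points run from $0$ to

$$T:=(n-1)/q\ge\kappa/(4m).$$

Let $B_j$ be the cardinal B-spline of order $j$, supported on $[0,j]$; see [14] for its standard properties. For $a=(a_0,\dots,a_{n-\ell-1})$, extended by zeros, set

$$r_{i+1}:=(-q)^\ell\sum_{j=0}^\ell(-1)^j\binom\ell j a_{i-j},\qquad 0\le i<n,$$

$$W(\tau):=\sum_ja_jB_{\ell+1}(q\tau-j),\qquad \widetilde W(\tau):=\sum_ja_jB_\ell(q\tau-j)=:b(\tau)^Ta.$$

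The map $a\mapsto r$ is a bijection onto $\mathcal R$. The truncated power formula for B-splines gives $\sum_ir_ip_i=q^\ell h^{\ell-1}\widetilde W$, and $W^{(\ell)}=(-1)^\ell r_{i+1}$ on $(i/q,(i+1)/q)$. After division by $q$, (4) becomes

$$\frac12\int(W^{(\ell)})^2d\tau+\frac\Lambda2\int\widetilde W_+^2\,d\tau-\psi^Ta, \tag{5}$$

where $\psi^Ta:=y^Tr/q$ and

$$\Lambda:=q^{2\ell}h^{2\ell-1}/\alpha\ge(qh\kappa)^{2\ell}\ge m^2.$$

Every $\psi$ arises from some $y$. We mark the last coordinate of $a$ and of $b$ by $*$, and write $e_*$ for the corresponding unit vector. Since $r_n=q^\ell a_*$, increasing $y_n$ adds a positive multiple of $e_*$ to $\psi$.

A *grid spline* is a $C^{\ell-1}$ function that is a polynomial of degree at most $\ell$ on each interval $[i/q,(i+1)/q]$ of its domain. Its *jet* is $\mathrm jW:=(W,\dots,W^{(\ell-1)})$. For a jet $\xi$, let $|\xi|$ be its maximum norm and $\widehat\xi$ its last component.

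The functions $W$ above are exactly the grid splines on $[0,T+1/q]$ with zero jets at both ends. Grid splines with matching jets can be glued. On each cell, $\widetilde W$ is determined by the restriction of $W$ to that cell, through a linear map that preserves constants. By scaling,

$$|\widetilde W-W|\le Cq^{-1}\max|W'|\quad\text{on each cell}. \tag{6}$$

The next lemma shows that a long gap transmits essentially only the last component of a jet. Define

$$\pi_0(t):=\frac{t^{\ell-1}(1-t)^\ell}{(\ell-1)!},\qquad \pi_1(t):=\frac{t^\ell(t-1)^{\ell-1}}{(\ell-1)!}.$$

*Lemma 3.1:* Let $m$ be large and let $L\ge m$ be a multiple of $1/q$. The grid spline on $[0,L]$ with end jets $\eta,\xi$ that minimizes $\frac12\int(W^{(\ell)})^2$ is linear in $(\eta,\xi)$, and uniformly in $\tau$,

$$LW^{(\ell)}(\tau)=\widehat\eta\,\pi_0^{(\ell)}(\tau/L)+\widehat\xi\,\pi_1^{(\ell)}(\tau/L)+O\big((|\eta|+|\xi|)/m\big). \tag{7}$$

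For $L=m$, the minimum value $Q$ satisfies $0\le Q(\eta,\xi)\le C(|\eta|+|\xi|)^2/m$ and

$$Q(\eta,\xi)=Q(\eta,0)+Q(0,\xi)+\frac{(-1)^\ell\ell}{m}\widehat\eta\,\widehat\xi+O\Big(\frac{|\eta||\xi|}{m^2}\Big). \tag{8}$$

*Proof:* Pass to $L^{1-\ell}W(Lt)$ on $[0,1]$. This preserves the last component of each jet and multiplies the others by at most $1/m$. The end jets prescribe the moments of the $\ell$-th derivative against $1,\dots,t^{\ell-1}$. The step function of least norm with these moments is a combination of the cell averages of these monomials. The averages differ from the monomials by $O(1/m)$, and so their Gram matrix differs from the Hilbert matrix by $O(1/m)$. Thus the minimizing step function is within $O((|\eta|+|\xi|)/m)$ of the $\ell$-th derivative of the Hermite interpolant. This gives (7).

Integration by parts gives $\int_0^1\pi_0^{(\ell)}\pi_1^{(\ell)}=-\pi_1^{(\ell)}(0)=(-1)^\ell\ell$. The claims on $Q$ now follow from (7) and linearity. ■

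### B. A folding stage

A stage occupies $[0,\ell+1]$. In this subsection $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2[0,\ell+1]$. We use the norm

$$\|U\|:=\|U^{(\ell)}\|_2+\sum_{j=0}^{\ell-1}|U(j)|,$$

which controls the $C^{\ell-1}$ norm. Put $B:=B_\ell$ and $\Theta(\tau):=\int_0^\tau B_{\ell-1}$. Forward differences with step one satisfy

$$\Delta^\ell U(0)=\langle B,U^{(\ell)}\rangle,\qquad \Delta^{\ell-1}U(0)=U^{(\ell-1)}(\ell+1)-\langle\Theta,U^{(\ell)}\rangle. \tag{9}$$

For a *load* $x\in[-2,2]$, let $\mu=\mu(x):=x_+\langle\Theta,B\rangle/\langle B,B\rangle$, and define $U_x$ by

$$U_x^{(\ell)}=x\Theta-\mu B,\qquad U_x(0)=\dots=U_x(\ell-1)=0.$$

Define $U_x^0$ in the same way with $\mu=0$. By (9),

$$U_x(\ell)=\min\{x,0\}\langle\Theta,B\rangle,\qquad U_x^0(\ell)=x\langle\Theta,B\rangle. \tag{10}$$

The *output* of the stage is $\varphi(x):=U_x^{(\ell-1)}(0)$. It vanishes at $0$ and is linear on each side of $0$.

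*Lemma 3.2:* $\varphi(-1)>0$ and $\varphi(1)>0$.

*Proof:* By (9), $\varphi(x)=\mu\langle B,1-\Theta\rangle-x\langle\Theta,1-\Theta\rangle$. Since $\ell\ge2$, we have $\langle\Theta,1-\Theta\rangle>0$, which proves the first claim. The second is equivalent to

$$\langle\Theta,1-\Theta\rangle\langle B,B\rangle<\langle\Theta,B\rangle\langle B,1-\Theta\rangle. \tag{11}$$

We have $\Theta=\sum_{j\ge0}B(\cdot-j)$ and $1-\Theta=\sum_{j\ge1}B(\cdot+j)$. The function $B$ is log-concave, being a convolution of indicators of intervals. Hence on $(0,\ell)$ the ratio $X:=\Theta/B$ is nondecreasing and $Y:=(1-\Theta)/B$ is nonincreasing. The product $(X(\tau)-X(\tau'))(Y(\tau)-Y(\tau'))$ is therefore nonpositive, and it is negative on $(0,1)\times(\ell-1,\ell)$. Integrating it against $B(\tau)^2B(\tau')^2$ yields (11). ■

Introduce the *supports* $Z_j:=[j,j+1/m]$, $0\le j\le\ell$. For a grid spline $U$ on the stage, put $\bar U_j:=m\int_{Z_j}\widetilde U$ and

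$$E_x(U):=\frac12\|U^{(\ell)}\|_2^2+\frac\Lambda2\sum_{j=0}^\ell\int_{Z_j}\widetilde U_+^2-P\sum_{j<\ell}\bar U_j-xU^{(\ell-1)}(\ell+1),$$

where $P:=1+2^\ell(2+\mu(2))$. The force $P$ holds $U$ against the first $\ell$ supports. The last support acts as a switch.

*Lemma 3.3:* Let $|x|\le2$ and $e_x:=-\frac12\|U_x^{(\ell)}\|_2^2$. Every grid spline $U$ satisfies

$$E_x(U)\ge e_x+\frac12\|U^{(\ell)}-U_x^{(\ell)}\|_2^2+\sum_{j<\ell}|U(j)|-\frac{C(1+\|U\|)}m. \tag{12}$$

Some grid spline $U^\sharp$ satisfies $\|U^\sharp\|\le C$ and $E_x(U^\sharp)\le e_x+C/m$. Both statements remain true if the integral over $Z_\ell$ is deleted from $E_x$ and $U_x$ is replaced throughout by $U_x^0$.

*Proof:* By (9), there are numbers $c_j$, independent of $U$ and with $|c_j|\le P-1$, such that

$$xU^{(\ell-1)}(\ell+1)-\mu U(\ell)=\langle U_x^{(\ell)},U^{(\ell)}\rangle+\sum_{j<\ell}c_jU(j). \tag{13}$$

For any $\nu_j\ge0$, Jensen's inequality and $\Lambda\ge m^2$ give

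$$\frac\Lambda2\int_{Z_j}\widetilde U_+^2\ge\frac m2(\bar U_j)_+^2\ge\nu_j\bar U_j-\frac{\nu_j^2}{2m}.$$

Choose $\nu_\ell=\mu$, and $\nu_j=P+c_j+\operatorname{sign}U(j)$ for $j<\ell$. By (6), $\bar U_j=U(j)+O(\|U\|/m)$. Substituting these facts and (13) into $E_x$ proves (12).

To construct $U^\sharp$, keep the initial jet of $U_x$ and replace the Lipschitz function $U_x^{(\ell)}$ by its cell averages. This changes $U_x$ by $O(1/m)$ in norm. By (6) and (10), subtracting a constant of size $O(1/m)$ then makes $\widetilde U^\sharp\le0$ on all supports, so the penalties vanish. Since $\mu U_x(\ell)=0$, (13) gives $E_x(U^\sharp)=e_x+O(1/m)$.

The last assertion follows from the same proof with $\mu=0$ and no condition on $Z_\ell$. ■

### C. A chain of stages

Define

$$\gamma:=\frac4{\min\varphi(\pm1)},\qquad \rho:=\frac\ell{\gamma m},\qquad \bar x:=2(-1)^\ell,$$

$$K:=\Big\lfloor\frac{T-m}{m+\ell+1}\Big\rfloor,\qquad o_k:=T-k(m+\ell+1).$$

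For $1\le k\le K$, stage $k$ occupies $[o_k,o_k+\ell+1]$. A gap of length $m$ separates it from $o_{k-1}$, and $o_K\ge m$. Write $W_k:=\rho^{-k}W(o_k+\cdot)$ on $[0,\ell+1]$, and set

$$\mathcal E(a):=\sum_{k=1}^K\rho^{2k}E_{\bar x}(W_k)+\frac12\int_{\text{outside the stages}}(W^{(\ell)})^2.$$

Let $Z$ be the union of the supports of all stages. Let $G$ be the positive definite matrix with $a^TGa=\int(W^{(\ell)})^2$. For a suitable vector $\chi$,

$$\mathcal E(a)=\frac12a^TGa+\frac\Lambda2\int_Z(b^Ta)_+^2-\chi^Ta. \tag{14}$$

Let $a(\zeta)$ minimize $\mathcal E$ subject to $a_*=\zeta$. By strong convexity it is continuous in $\zeta$. For this minimizer define

$$\xi_k:=\rho^{-k}\,\mathrm jW(o_k),\qquad x_{k+1}:=(-1)^\ell(2-\gamma\widehat\xi_k),\qquad 0\le k\le K.$$

Finally, let $R_0:=3/\gamma+1+\max_{|x|\le1}|\mathrm jU_x(0)|$. The next lemma identifies $x_k$ as the load on stage $k$, with an error that does not depend on the length of the chain.

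*Lemma 3.4:* Let $m$ be large and $1\le k\le K$. If $|\xi_{k-1}|\le R_0$ and $|x_k|\le1$, then $\|W_k-U_{x_k}\|\le Cm^{-1/2}$. If in addition $\widetilde W_k\le0$ on $Z_\ell$, then also $\|W_k-U^0_{x_k}\|\le Cm^{-1/2}$.

*Proof:* Let $\rho^{2k}S(\eta)$ be the least contribution of $[0,o_k]$ to $\mathcal E$, given the jet $\rho^k\eta$ at $o_k$. The function $S$ is convex, and

$$-C\rho^2\le S(\eta)\le Q(0,\eta)\le C|\eta|^2/m. \tag{15}$$

For the lower bound, note that (12) gives $E_{\bar x}\ge-C$, and sum a geometric series over the stages $k+1,\dots,K$. For the upper bound, take $W=0$ on $[0,o_k-m]$.

We may alter $W$ on $[0,o_{k-1}]$, keeping its end jets, without changing $a_*$. Hence $W_k$ minimizes

$$F(U):=E_{\bar x}(U)+Q\big(\mathrm jU(\ell+1),\xi_{k-1}/\rho\big)-Q(0,\xi_{k-1}/\rho)+S\big(\mathrm jU(0)\big)$$

over grid splines on the stage. By (8) and the choice of $\rho$,

$$F(U)=E_{x_k}(U)+Q\big(\mathrm jU(\ell+1),0\big)+S\big(\mathrm jU(0)\big)+O(\|U\|/m).$$

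Combining $F(W_k)\le F(U^\sharp)$ with Lemma 3.3 and (15), we obtain

$$\frac12\|W_k^{(\ell)}-U_{x_k}^{(\ell)}\|_2^2+\sum_{j<\ell}|W_k(j)|\le\frac{C(1+\|W_k-U_{x_k}\|)}m.$$

This proves the first claim.

If $\widetilde W_k\le0$ on $Z_\ell$, the penalty on $Z_\ell$ has zero gradient at $W_k$. By convexity, $W_k$ also minimizes $F$ with this penalty deleted. The same argument then applies with the last assertion of Lemma 3.3. ■

*Proposition 3.1:* There is a choice of $m$, depending only on $\ell$, for which the following holds whenever $K\ge1$. There are disjoint intervals $J_{\mathcal K}$, one for each $\mathcal K\subseteq\{1,\dots,K\}$, such that for $\zeta\in J_{\mathcal K}$,

$$\max_{Z_\ell}\widetilde W_k>0\ \text{ if }k\in\mathcal K,\qquad \max_{Z_\ell}\widetilde W_k<0\ \text{ if }k\notin\mathcal K. \tag{16}$$

Moreover, on each $J_{\mathcal K}$ the residual $r_1$ takes values strictly on both sides of one fixed level.

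*Proof:* Put $\delta:=1/(2\gamma\max\varphi(\pm1))$. For large $m$, the hypotheses $|\xi_{k-1}|\le R_0$ and $|x_k|\le1$ of Lemma 3.4 imply

$$|\xi_k|\le R_0,\qquad \big|(-1)^\ell x_{k+1}-2+\gamma\varphi(x_k)\big|\le\tfrac12. \tag{17}$$

They also imply that $\max_{Z_\ell}\widetilde W_k$ has the strict sign of $x_k$ when $|x_k|\ge\delta$. For $x_k\le-\delta$ this follows from (6), (10), and the first claim of the lemma. For $x_k\ge\delta$, the second claim and (10) rule out $\widetilde W_k\le0$ on $Z_\ell$.

At the right end, $W^{(j)}(T)=\zeta(-q)^j/(\ell-j)!$ for $j<\ell$. Thus $x_1$ is a nonconstant affine function of $\zeta$, and $|x_1|\le1$ implies $|\xi_0|=|\widehat\xi_0|\le3/\gamma$. By induction, the conclusions of the previous paragraph hold whenever $|x_1|,\dots,|x_k|\le1$.

Call a compact interval of values of $\zeta$ a *$k$-crossing* if $|x_1|,\dots,|x_k|\le1$ on it and $x_k$ maps it onto $[-1,1]$. A $1$-crossing exists. A $k$-crossing with $k\le K$ has subintervals that $x_k$ maps onto $[-1,0]$ and onto $[0,1]$. By (17), $(-1)^\ell x_{k+1}\ge3/2$ where $x_k=0$, and $(-1)^\ell x_{k+1}\le-3/2$ where $x_k=\pm1$. Each of the two subintervals therefore contains a $(k+1)$-crossing.

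On these two crossings, (17) gives $\gamma\varphi(x_k)\ge1/2$. Hence $x_k\le-\delta$ on one and $x_k\ge\delta$ on the other. Iterating yields $2^K$ disjoint $(K+1)$-crossings $J_{\mathcal K}$ that satisfy (16).

Finally, (7) applied on $[0,o_K]$ gives

$$r_1=-\ell\rho^Ko_K^{-1}\big(\widehat\xi_K+O(1/m)\big).$$

On each $J_{\mathcal K}$ the quantity $\gamma\widehat\xi_K$ takes both values $1$ and $3$. For large $m$, the level $-2\ell\rho^K/(\gamma o_K)$ has the required property. ■

### D. Realization by data

*Proof of Theorem 3.1:* Fix $m>\ell$ as in Proposition 3.1. Since $T\ge\kappa/(4m)$, we have $K\ge c\kappa$ for $\kappa\ge\kappa_0$. Let $I_k$ be the interval $o_k+Z_\ell$, expressed in the variable $t$.

Put $\beta:=\int_{T-1/q}^Tb_*^2>0$. The vector $a(\zeta)$ satisfies

$$\nabla\mathcal E(a)+\Lambda\beta a_*e_*=se_* \tag{18}$$

for some $s=s(\zeta)$. For each $s$, equation (18) has a unique solution, by strong convexity. So $s(\zeta)$ is continuous and injective, hence strictly monotone. In each $J_{\mathcal K}$ select two points at which $r_1$ lies on opposite sides of the level. Let $s_0$ be smaller than the finitely many corresponding values of $s$.

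The penalty in (5) acts everywhere, whereas in (14) it acts only on $Z$. We remove the difference by a large shift. Define $a^M$ by $a^M_*=M$, by $a^M_j=0$ if $b_j\not\equiv0$ on $Z$, and by $a^M_j=-M^2$ for all other $j$. Let $w_M:=b^Ta^M$. Then $w_M=0$ on $Z$, $w_M=Mb_*$ on $[T-1/q,T]$, and $w_M\le Mb_*$ everywhere.

Each component of $[0,T-1/q]\setminus Z$ has at least $\ell$ cells. Each of its cells therefore lies in the support of a B-spline with coefficient $-M^2$. Thus $w_M\to-\infty$ a.e. on these components as $M\to\infty$.

Choose $y$ so that

$$\psi=Ga^M+\Lambda\int(w_M)_+b+\chi+s_0e_*.$$

Fix a selected value $s=s(\zeta)$. In family (a), take the member that adds $(s-s_0)e_*$ to $\psi$, and put $\Lambda'=\Lambda$. In family (b), take $\alpha'=\alpha\Lambda/\Lambda'$ with

$$\Lambda':=\Lambda-\frac{s-s_0}{\beta M}.$$

This $\alpha'$ lies in $[\alpha,\alpha+\varepsilon]$ for large $M$.

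Write the minimizer of the corresponding dual problem (5) as $a^M+d$. Dominated convergence gives $M^{-1}\int(w_M)_+b\to\beta e_*$. In both families, stationarity therefore reads

$$Gd+\Lambda'\int\big[(w_M+b^Td)_+-(w_M)_+\big]b=\chi+se_*+o(1).$$

The integral has nonnegative inner product with $d$, so $d$ stays bounded. By dominated convergence, every limit point of $d$ solves (18). Hence $d\to a(\zeta)$.

On $Z$, the optimal control is a positive multiple of $(b^Td)_+$. Also $\widehat f(t_1)=y_1-r_1(a^M)-r_1(d)$, and the first two terms are common to all members of both families. The strict inequalities of Proposition 3.1 at the finitely many selected points thus persist for one large $M$. In each family the parameter is increasing in $s$. This proves (i) and (ii). ■

The construction also applies without a roughness penalty. The *convex least squares fit* is the Euclidean projection of $y$ onto the sequences with nonnegative second differences. Its *knots* are the indices at which the second difference is positive.

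*Corollary 3.1:* For all large $n$ there is $y\in\mathbb R^n$ such that the convex least squares fits of $y+se_n$, $s\ge0$, have at least $2^{cn}$ distinct knot sets.

*Proof:* Take $\ell=2$ and $\kappa=n$. Then $\widetilde W$ is piecewise linear with nodal values $a_j$. The fit is $y-r(a)$, where

$$a\le0,\qquad \nu:=\psi-Ga\ge0,\qquad \nu^Ta=0, \tag{19}$$

and $\nu$ is $q$ times its vector of second differences.

In $\mathcal E$, replace the penalties by the constraints $a_j\le0$ at the nodes in $Z$. Lemma 3.3 still holds: feasibility gives $\nu_j\bar U_j\le0$, and $U^\sharp$ is feasible. So does the first claim of Lemma 3.4. Its second claim holds whenever the multipliers on $I_k$ vanish, because those constraints can then be deleted. The proof of Proposition 3.1 now shows that, on $J_{\mathcal K}$, some multiplier on $I_k$ is positive exactly when $k\in\mathcal K$.

The multiplier vector is $\chi+s(\zeta)e_*-Ga(\zeta)$ for some scalar $s(\zeta)$. Select one $\zeta$ in each $J_{\mathcal K}$. Let $a^M$ equal $0$ at the nodes in $Z$ and $-M$ elsewhere. For large $M$, the vector $a^M+a(\zeta)$ solves (19) with $\psi=Ga^M+\chi+s(\zeta)e_*$ and with the same multipliers. These vectors $\psi$ are realized by data that differ only in $y_n$. ■

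*Remark 3.1:* The values $f(t_i,z)$ do not depend on $y_n$. The optimal initial states in family (a) therefore form the preimage under $H$ of a ray from the origin. This is a Newton path for $H(z)=0$, and it meets at least $2^K$ modes. Theorem 3.1 thus gives a lower bound for any method that visits every mode along this path, or along the regularization path. It gives no lower bound on the number of Newton iterations in [3], [4], since a step may skip modes. The oscillations in (ii) are also very small: they carry the factor $\rho^K$.

## IV. Number of Modes of the Shooting Map

We now show that the exponent in Theorem 3.1 has the right order for the whole shooting map.

*Theorem 4.1:* For each $\ell\ge2$ there are $c,C>0$ such that, for all $n>\ell$ and $\lambda>0$,

$$c(\kappa+\log n)\le\log N_\ell(n,\lambda)\le C(\kappa+\log n).$$

Throughout this section $\ell\ge2$, the data $y$ are fixed, $|\cdot|$ is the Euclidean norm, and $\omega:=\max\{1,\lambda^{-1/(2\ell)}\}$. Note that $\alpha^{-1}\le\omega^{2\ell}/n$.

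### A. Two properties of the switching function

The first property limits how much $v(t,\cdot)$ can bend.

*Lemma 4.1:* Let $R:=4ne^{4\omega}$. There is a convex function $\Phi$ on $\mathbb R^\ell$ such that, for every $t$, the functions $\Phi\pm v(t,\cdot)$ are convex, and $\Phi$ and $v(t,\cdot)$ are $R$-Lipschitz.

*Proof:* Write $g\in\mathcal D(L)$ if $g$ is $L$-Lipschitz and $\Phi_g\pm g$ are convex for some $L$-Lipschitz function $\Phi_g$, which is then convex. In that case $\Phi_g+g_+=\max\{\Phi_g+g,\Phi_g\}$ is convex. The function $2\Phi_g+g_+$ therefore shows that $g_+\in\mathcal D(3L)$.

We claim that $f(t_j,\cdot)\in\mathcal D(L_j)$, where $L_j:=4e^{4\omega t_j}$. By (3), $f(t_j,z)$ is the sum of a $2$-Lipschitz linear function of $z$ and $\alpha^{-1}\int p_j(t)v(t,z)_+dt$. If the claim holds for $i<j$, then summing and integrating the associated convex functions gives $f(t_j,\cdot)\in\mathcal D(L)$ with

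$$L=2+\frac3\alpha\sum_{i<j}L_i\frac{(t_j-t_i)^{2\ell-1}}{(2\ell-1)!}.$$

Now use $x^{2\ell-1}/(2\ell-1)!\le(2\omega)^{1-2\ell}e^{2\omega x}$ and $\sum_{i\ge1}e^{-2\omega ih}\le1/(2\omega h)$. They give

$$L\le2+\frac{3}{4^\ell nh}L_j\le L_j,$$

which proves the claim.

Up to a constant, $v(t,\cdot)$ is a combination of the $f(t_i,\cdot)$ with coefficients in $[-1,1]$. We may therefore take $\Phi:=\sum_i\Phi_{f(t_i,\cdot)}$. ■

The second property is that all but a few cells distinguish any two initial states.

*Lemma 4.2:* Suppose $\omega\le n/8$, and let $\varepsilon:=n^{-C}e^{-C\omega}$ with $C$ sufficiently large. For $z\ne z'$, the function $w:=v(\cdot,z)-v(\cdot,z')$ satisfies $|w|>\varepsilon|z-z'|$ throughout all but at most $C\omega$ cells.

*Proof:* Let $g:=f(\cdot,z)-f(\cdot,z')$. For $0\le j<\ell$, define the left-continuous functions

$$Y_j:=\omega^{\ell-j}w^{(j)}/n,\qquad Y_{\ell+j}:=(-1)^{\ell-1}\omega^{-j}g^{(j)}.$$

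By (3), $Y_j'=\omega Y_{j+1}$ for $j\notin\{\ell-1,2\ell-1\}$, while

$$Y_{\ell-1}(t)=\frac\omega n\sum_{t_i<t}Y_\ell(t_i),\qquad |Y_{2\ell-1}'|\le\omega|Y_0|.$$

Call a union of consecutive cells a *run*. Divide $[t_1,t_n]$ into at most $17\omega$ runs of at most $n/(8\omega)$ cells each. On a run with left end $t'$, the relations above give $\|Y(t)-Y(t')\|_\infty\le\frac18\sup\|Y\|_\infty$, the supremum being taken over the run. Hence

$$\|Y(t)-Y(t')\|_\infty\le\tfrac17\|Y(t')\|_\infty.$$

Also $\|Y(t_1)\|_\infty\ge c\omega^{1-\ell}|z-z'|$. Consequently, on each of these runs some component $Y_j$ keeps one sign and has modulus at least $c(6/7)^{17\omega}\omega^{1-\ell}|z-z'|$.

Suppose that $Y_j$, with $j\ge1$, keeps one sign and has modulus at least $\theta$ on some run. Then $Y_{j-1}$ is monotone there and changes by at least $\theta h$ over every subinterval of length $h$. Deleting at most four consecutive cells leaves at most two runs, on each of which $Y_{j-1}$ keeps one sign and has modulus at least $\theta h$.

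After at most $2\ell-1$ such steps we reach $Y_0$, having deleted at most $C$ cells from each original run. Since $w=n\omega^{-\ell}Y_0$ and $\omega\le n$, the lemma follows. ■

### B. Counting sign patterns

*Lemma 4.3:* Let $\Phi,V_1,\dots,V_{n-1}$ be $R$-Lipschitz functions on $\mathbb R^\ell$, with $\Phi$ and all $\Phi+V_i$ convex, and let $0<\varepsilon\le R$. Suppose that for all $z\ne z'$,

$$\#\{i:|V_i(z)-V_i(z')|\le\varepsilon|z-z'|\}\le D.$$

Then there are at most $(CnR/\varepsilon)^{2\ell}2^D$ distinct sets $\{i:V_i(z)>0\}$.

*Proof:* Choose one point for each set. After subtracting a small positive constant from the $V_i$, we may assume that none of them vanishes at a chosen point. After moving the points slightly, we may also assume that $\Phi$ and the $V_i$ are differentiable there.

Let $\Psi$ be the sum of the convex functions $\Phi$, $\Phi+V_i$, and $\Phi+(V_i)_+$, taken over all $i$. It is $4nR$-Lipschitz. Put $\eta:=\varepsilon/4$. Sort the chosen points into at most $(CnR/\eta)^\ell$ classes, on each of which the values of $\nabla\Psi$ have diameter at most $\eta$.

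Fix a point $z_0$ in a class. For another member $z$, let $e(z):=(z-z_0)/|z-z_0|$. Along the segment from $z_0$ to $z$, the slope of $\Psi$ increases by at most $\eta$. The same is then true of each convex summand. Hence the slopes of $V_i$ and of $(V_i)_+$ each vary by at most $\eta$. In particular,

$$|V_i(z)-V_i(z_0)|\le\big(|\nabla V_i(z_0)^Te(z)|+\eta\big)|z-z_0|. \tag{20}$$

Suppose $V_i(z)$ and $V_i(z_0)$ have opposite signs. Then the slope of $(V_i)_+$ is zero at one end of the segment and equals the slope of $V_i$ at the other. It follows that

$$|\nabla V_i(z_0)^Te(z)|\le2\eta. \tag{21}$$

Split the members other than $z_0$ into at most $(CR/\eta)^\ell$ subclasses, on each of which the values of $e(z)$ have diameter at most $\eta/R$. Fix $z_1$ in a subclass. If any member of that subclass differs from $z_0$ in the sign of $V_i$, then (21) gives $|\nabla V_i(z_0)^Te(z_1)|\le3\eta$. By (20), $|V_i(z_1)-V_i(z_0)|\le\varepsilon|z_1-z_0|$. At most $D$ indices have this property, so the subclass has at most $2^D$ members. ■

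*Proof of Theorem 4.1:* Proposition 2.1 gives $N_\ell\ge n$. On $[0,t_n]$, the controls in family (a) of Theorem 3.1 all have the form $u(\cdot,z)$ for the same data $y$, because (3) does not involve $y_n$ there. Hence $N_\ell\ge2^{c\kappa}$ when $\kappa\ge\kappa_0$. These two estimates give the lower bound.

For the upper bound, suppose first that $\omega>n/8$. Then $n<8$ or $\kappa>n/8$, and the trivial estimate $N_\ell\le2^{n-1}$ suffices. Otherwise put

$$V_i(z):=\max_{t\in[t_i,t_{i+1}]}v(t,z).$$

The mode of $u(\cdot,z)$ is $\{i:V_i(z)>0\}$. By Lemma 4.1, $V_i$ is $R$-Lipschitz and $\Phi+V_i$ is convex. On each nonexceptional cell of Lemma 4.2 the continuous function $w$ keeps one sign, so $|V_i(z)-V_i(z')|>\varepsilon|z-z'|$. Lemma 4.3 applies with $D=C\omega$ and gives $\log N_\ell\le C(\omega+\log n)$. Since $\omega\le1+\kappa$, the proof is complete. ■

*Corollary 4.1:* Fix $\ell\ge2$ and let $\lambda=\lambda_n$. Then $N_\ell(n,\lambda_n)$ is bounded by a polynomial in $n$ if and only if $\lambda_n^{-1}/(\log n)^{2\ell}$ is bounded. For the classical choice $\lambda_n\asymp n^{-2\ell/(2\ell+1)}$, we have $\log N_\ell(n,\lambda_n)\asymp n^{1/(2\ell+1)}$.

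The convergence results in [3, Section IV-B] assume that $n/\alpha=1/\lambda$ is bounded. They therefore lie in the polynomial regime, whereas the classical choice of penalty lies outside it.
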